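\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[british]{babel}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\Se}{\mathcal{S}^{ext}}
\newcommand{\Pj}{\mathrm{P}}
\newcommand{\sd}{\mathbf{d}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\mn}{\mathbf{m}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\Dtg}{\mathcal{D}_{\mathrm{tg}}}
\newcommand{\Evol}{E_{\mathrm{vol}}}
\newcommand{\dd}{\,\mathrm{d}}
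\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Cof}{Cof}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\lk}{lk}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Thin Shell Matching of Arbitrary Shapes]{Thin Shell Matching of Arbitrary Shapes: Existence and Invertibility of Optimal Deformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The level set model of Iglesias, Rumpf and Scherzer for matching two shapes in $\R^n$ with thin shell energies is revisited. Whenever the energy is not identically infinite, minimizers are shown to exist for arbitrary compact shapes, for every band width and penalty parameter, and for all exponents $p\ge n$, $q\ge1$, $s>0$ of the gradient, the cofactor and the reciprocal determinant in the volume energy. For $n\ge3$ the exact range of exponents in which a homeomorphic minimizer always exists is identified. Moreover, in every dimension minimizers are limits of homeomorphisms as soon as $n/p+1/s\le1$. This is derived from an estimate for the set of pairs of points with the same image. For $n\ge 3$ the last condition is optimal when the cofactor term is dominated by the gradient term.
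\end{abstract}

\maketitle

\section{Introduction}
We study optimal deformations in the shape matching model of Iglesias, Rumpf and Scherzer \cite{IRS}. Two shapes $\M_1,\M_2$ in a domain $\Omega\subset\R^n$ are encoded by signed distance functions, and a deformation $\phi$ of $\Omega$ is sought which carries the first close to the second. In a band of width $\sigma$ around $\M_1$, the energy $E_\nu$ charges tangential distortion, change of curvature and, with weight $1/\nu$, mismatch of the distance functions. On all of $\Omega$ it contains the volume term
\begin{equation}\label{eq:Evol}
\Evol[\phi]=\int_\Omega\alpha_p|\D\phi|^p+\beta_q|\Cof\D\phi|^q+\gamma_s(\det\D\phi)^{-s}\dd x,
\end{equation}
with $\alpha_p,\beta_q,\gamma_s>0$, which is set to $+\infty$ unless $\det\D\phi>0$ almost everywhere.

The main result of \cite{IRS}, Theorem 4.2 there, provides a homeomorphic minimizer with identity boundary values. It requires diffeomorphic $C^{2,1}$ hypersurfaces, a small width $\sigma$, a small parameter $\nu$, and
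\begin{equation}\label{eq:old}
p>n,\qquad q>n,\qquad s>\frac{(n-1)q}{q-n}.
\end{equation}
The assumptions on the shapes, on $\sigma$ and on $\nu$ keep the deformed band away from the singularities of the second distance function.

Theorem \ref{thm:main} below dispenses with all of these assumptions, and replaces \eqref{eq:old} by $p\ge n$, $q\ge1$, $s>0$. In this larger range the question is how much invertibility survives. With $\bar q:=\max\{q,p/(n-1)\}$, minimizers are homeomorphisms if
\begin{equation}\label{eq:H}
\frac n{\bar q}+\frac{n-1}s\le1 .
\end{equation}
If $n\ge3$ and \eqref{eq:H} fails, we exhibit data for which no minimizer is injective. However, under the condition
\begin{equation}\label{eq:L}
\frac np+\frac1s\le1
\end{equation}
we prove, in every dimension, that minimizers are still limits of homeomorphisms and that injectivity fails at most on a set of zero $(n-1)$-dimensional measure. So the shell may touch itself, but only in a set of zero area, and the contact can be released by a uniformly small perturbation. For $q\le p/(n-1)$, condition \eqref{eq:H} reads $n/p+1/s\le1/(n-1)$. In this case \eqref{eq:L} gains a factor $n-1$, and we show that it is optimal for all $n\ge3$.

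The main new tool is the set of pairs $x\ne x'$ with $\phi(x)=\phi(x')$. Under \eqref{eq:L} this subset of $\R^{2n}$ has zero $n$-dimensional measure. By general position $\phi$ then preserves linking numbers over every field, and this leads to the contractibility of preimages of balls.

\paragraph*{\bf Related work.}
Iglesias \cite{Igl} proved existence for a symmetrized version of the energy among bi-Sobolev homeomorphisms. That result concerns diffeomorphic $C^2$ hypersurfaces and sufficiently narrow bands, and it again confines the deformed band. The observation that the shell integrands are polyconvex, which we use, is taken from there.

In image registration, bounded measurable coefficients evaluated at deformed positions have been treated by Striewski and Wirth \cite{SW} and by Ball and Horner \cite{BH}. The latter minimize among homeomorphisms which lie in $W^{1,n}$ together with their inverses. Our treatment of the singular normals and curvatures rests on the same idea, namely that deformations of bounded energy cannot concentrate volume.

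Condition \eqref{eq:old} comes from Ball's invertibility theorem \cite{Bal}. Sobolev regularity of generalized inverses goes back to \v Sver\'ak \cite{Sve}. That \eqref{eq:H} suffices for injectivity is essentially known from the theory of mappings with integrable inner distortion, see \cite{MV,Kro}, and \cite{IOPR} for $n=2$. We include the short proof.

Closest to our result under \eqref{eq:L} is the work of Kangasniemi and Onninen \cite{KO}. From integrability of the distortion they derive restrictions on the fibres of monotone $W^{1,n}$ maps in terms of real homology. Approximation by homeomorphisms requires control of torsion and of the fundamental group as well. For the latter we borrow from McMillan \cite{McM} the device of mapping a perfect group into a free one. Our counterexamples start from Ball's collapse of a segment \cite{Bal} and from a map of Bing \cite{Bin}. A three-dimensional Sobolev version of Bing's map, with distortion in $L^t$ for $t<1/2$, is given in \cite{KO}.

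\paragraph*{\bf Outline.}
Section \ref{sec:def} is concerned with deformations of finite volume energy and their double points. Section \ref{sec:energy} sets up the energy for nonsmooth shapes. Section \ref{sec:ex} contains the existence theorem, followed by the counterexamples for \eqref{eq:H} and \eqref{eq:L}.

\paragraph*{\bf Some useful notation.}
\begin{itemize}
\item $\Omega\subset\R^n$, $n\ge2$, is a bounded Lipschitz domain. Throughout, $p\ge n$, $q\ge1$ and $s>0$.
\item $\A$ is the set of $\phi\in W^{1,p}_0(\Omega;\R^n)+\id$ with $\Evol[\phi]<\infty$. Its elements are extended to $\R^n$ by the identity, and $J:=\det\D\phi$.
\item $\phi\in\A$ is called \emph{approximable} if it is a locally uniform limit of homeomorphisms of $\R^n$.
\item $|E|$ is the Lebesgue measure and $\Ha^k(E)$ the Hausdorff measure of a set $E$. The Hardy--Littlewood maximal function of $f$ is $f^*$.
\item $\Id$ is the identity matrix, $|A|$ the Frobenius norm, $\Cof A=\det A\,A^{-T}$ the cofactor matrix, and $\mn(A)$ the vector of all minors of $A$.
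\item $\T=\R/\Z$, and $C$ is a positive constant which may change from line to line.
\end{itemize}

\section{Deformations and their double points}\label{sec:def}
We use the following classical properties of a map $f\in W^{1,n}_{\rm loc}(\R^n;\R^n)$ with $\det\D f>0$ a.e., see \cite[Chapter 5]{FG} and \cite{HK}. It has a continuous representative, which we always choose, and
\begin{equation}\label{eq:mod}
|f(x)-f(x')|^n\,\log\frac1{|x-x'|}\le C\int_{B(x,1)}|\D f|^n\qquad\text{for }0<|x-x'|<\tfrac12 .
\end{equation}
It maps null sets to null sets and obeys the area formula. For a ball $B$ and a.e.\ $y\notin f(\partial B)$, the degree $\deg(f,B,y)$ equals the number of preimages of $y$ in $B$.

\subsection{Change of variables and the inverse deformation}
A deformation $\phi\in\A$ is proper and has degree one. Hence it is onto, and a.e.\ $y$ has exactly one preimage $\psi(y)$. The area formula becomes
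\begin{equation}\label{eq:cov}
\int_{\R^n}g\,J\dd x=\int_{\R^n}g\circ\psi\dd y\qquad\text{for Borel functions }g\ge0 .
\end{equation}
Since $J>0$ a.e., preimages of null sets are null. Moreover $\phi(\overline\Omega)=\overline\Omega$, because otherwise a subset of $\R^n\setminus\overline\Omega$ of positive measure would be covered twice. We define the set of \emph{double points} and its projection,
\[
Z_\phi:=\{(x,x')\,|\,x\ne x',\ \phi(x)=\phi(x')\},\qquad
\Sigma_\phi:=\{x\,|\,\phi^{-1}(\phi(x))\ne\{x\}\}.
\]
By the above, $\Sigma_\phi\subset\overline\Omega$ and $|\Sigma_\phi|=0$.

\begin{lemma}[inverse deformation]\label{lem:inv}
Let $\phi\in\A$. Then $\phi^{-1}(V)$ is connected for every connected open set $V$, and all fibres of $\phi$ are connected. Furthermore,
\[
\psi\in W^{1,\theta}_{\rm loc}(\R^n;\R^n)\quad\text{with}\quad\theta:=\frac{\bar q(1+s)}{\bar q+s}.
\]
If \eqref{eq:H} holds, $\phi$ is a homeomorphism.
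\end{lemma}
\begin{proof}
Let $V$ be open, $U=\phi^{-1}(V)$, $a\in C^1(U)$ and $\zeta\in C^\infty_0(V;\R^n)$. The field $(\Cof\D\phi)^T\zeta\circ\phi$ has compact support in $U$. Its distributional divergence is $J\,(\Div\zeta)\circ\phi$, as one sees by mollifying $\phi$. With \eqref{eq:cov} we get
\begin{equation}\label{eq:piola}
\begin{aligned}
\int_V(a\circ\psi)\Div\zeta\dd y&=-\int_U(\Cof\D\phi\,\nabla a)\cdot\zeta\circ\phi\dd x\\
&=-\int_V\big((\D\phi^{-T}\nabla a)\circ\psi\big)\cdot\zeta\dd y .
\end{aligned}
\end{equation}
If $V$ is connected and $a$ is locally constant, then $a\circ\psi$ is a.e.\ constant, and so $a$ is constant. Thus $U$ is connected. The fibre over $y$ is the decreasing intersection of the compact connected sets $\overline{\phi^{-1}(B(y,r))}$, hence connected.

Taking coordinate functions for $a$ in \eqref{eq:piola} gives $\D\psi=(\D\phi)^{-1}\circ\psi$. We have $\Cof\D\phi\in L^{\bar q}_{\rm loc}$ and $\theta/\bar q+(\theta-1)/s=1$. For every ball $B\supset\overline\Omega$, H\"older's inequality therefore yields
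\[
\int_B|\D\psi|^\theta\dd y=\int_B|\Cof\D\phi|^\theta J^{1-\theta}\dd x<\infty .
\]
Condition \eqref{eq:H} is equivalent to $\theta\ge n$. In that case $\psi$ has a continuous representative, since $\det\D\psi>0$ a.e. The identity $\psi\circ\phi=\id$ then holds a.e., hence everywhere.
\end{proof}

\subsection{Size of the set of double points}
Next we count pairs of small cubes whose images meet. Each pair is charged to the cube with the larger image.

\begin{lemma}[double point estimate]\label{lem:double}
If \eqref{eq:L} holds, every $\phi\in\A$ satisfies $\Ha^n(Z_\phi)=0$.
\end{lemma}
\begin{proof}
Note that \eqref{eq:L} implies $p>n$. Fix $t\in(n,p)$ and put $g:=((|\D\phi|^t)^*)^{1/t}$. By the maximal theorem, $g\in L^p_{\rm loc}$. For a closed cube $Q$ of side $r$, Morrey's inequality gives
\begin{equation}\label{eq:morrey}
\ell(Q):=\diam\phi(Q)\le C\,r\,g(x)\qquad\text{for all }x\in Q .
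\end{equation}
Let $j:=1/(J\circ\psi)$. By \eqref{eq:cov}, $j\dd y$ is the image of Lebesgue measure under $\phi$. Also, $j=1$ outside $\overline\Omega$ and $\int_\Omega j^{1+s}\dd y=\int_\Omega J^{-s}\dd x$. Hence $j^*\in L^{1+s}_{\rm loc}$, and for every ball $B\supset\overline\Omega$
\[
\int_B(j^*\circ\phi)^s\dd x=\int_B(j^*)^s\,j\dd y<\infty .
\]
By \eqref{eq:L} and H\"older's inequality, $H:=g^n\,(j^*\circ\phi)$ is locally integrable.

For $\epsilon>0$ consider the compact set $Z_\epsilon:=Z_\phi\cap\{|x-x'|\ge\epsilon\}$. Its projection $\Sigma_\epsilon$ to either factor is a compact null set. Let $\mathcal Q$ consist of the closed cubes of a grid of side $r$ which meet $\Sigma_\epsilon$. For $Q\in\mathcal Q$, let $N(Q)$ be the number of $Q'\in\mathcal Q$ with
\[
\phi(Q')\cap\phi(Q)\ne\emptyset\quad\text{and}\quad\ell(Q')\le\ell(Q).
\]
For any $x\in Q$, all these cubes are mapped into the closed ball of radius $2\ell(Q)$ around $\phi(x)$. Comparing volumes and using \eqref{eq:morrey}, we find
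\[
N(Q)\,r^n\le\int_{B(\phi(x),2\ell(Q))}j\dd y\le C\,\ell(Q)^n\,j^*(\phi(x))\le C\,r^nH(x).
\]
Averaging over $x\in Q$ and summing over $Q$ gives
\[
r^n\sum_{Q\in\mathcal Q}N(Q)\le C\int_{\{\dist(\cdot,\Sigma_\epsilon)\le\sqrt n\,r\}}H\dd x ,
\]
and the right hand side tends to $0$ with $r$. By symmetry, $Z_\epsilon$ is covered by at most $2\sum_QN(Q)$ products $Q\times Q'$, each of diameter $\sqrt{2n}\,r$. Thus $\Ha^n(Z_\epsilon)=0$ for every $\epsilon>0$.
\end{proof}

\subsection{Linking numbers and approximation by homeomorphisms}
We use general position in the following form. If $E\subset\R^N$ and $\Ha^{N-k}(E)=0$, then almost every translate of a $k$-dimensional polyhedron misses $E$. Indeed, the orthogonal projection of $E$ along any $k$-plane is a null set in $\R^{N-k}$.

Let $\F$ be a field and $G_0(x,x'):=x-x'$. The linking number of two disjoint cycles $\alpha,\beta$ in $\R^n$ whose dimensions add up to $n-1$ is
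\[
\lk(\alpha,\beta):=(G_0)_*[\alpha\times\beta]\in H_{n-1}(\R^n\setminus\{0\};\F)=\F .
\]
By Alexander duality, a cycle of dimension $1\le k\le n-1$ in a compact polyhedron $P\subset\R^n$ bounds in $P$ if it links no cycle in $\R^n\setminus P$.

Finally, a continuous proper surjection $\R^n\to\R^n$ is \emph{cell-like} if each fibre contracts to a point within each of its neighbourhoods. The cell-like approximation theorem states that such a map is a locally uniform limit of homeomorphisms. It is due to Siebenmann \cite{Sie} for $n\ge5$ and to Quinn \cite{Qui} for $n=4$. For $n\le3$ see \cite{Arm,Sie} and the survey \cite{Lac}.

\begin{proposition}\label{prop:cell}
Let $\phi\in\A$ satisfy $\Ha^n(Z_\phi)=0$. Then $\Ha^{n-1}(\Sigma_\phi)=0$, the preimage of every open ball is contractible, and $\phi$ is approximable.
\end{proposition}
\begin{proof}
\emph{Step 1: The set $\Sigma_\phi$.} Eilenberg's inequality \cite[2.10.25]{Fed} for the projection $(x,x')\mapsto x$ gives
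\[
\int^*_{\R^n}\Ha^1\big(\phi^{-1}(\phi(x))\setminus\{x\}\big)\dd\Ha^{n-1}(x)\le C\,\Ha^n(Z_\phi)=0 .
\]
The integrand is positive on $\Sigma_\phi$, because fibres are connected. Hence $\Ha^{n-1}(\Sigma_\phi)=0$.

\noindent\emph{Step 2: Linking numbers are preserved.} Let $G(x,x'):=\phi(x)-\phi(x')$, and consider the open sets $X:=\{G\ne0\}$ and $X_0:=\{G_0\ne0\}$ in $\R^{2n}$. Then $X=X_0\setminus Z_\phi$. Suppose that a polyhedral $(n-1)$-cycle in $X$ bounds a polyhedral $n$-chain in $X_0$. By general position, arbitrarily small translates of this chain lie in $X$, so the cycle bounds in $X$. Thus
\[
H_{n-1}(X;\F)\to H_{n-1}(X_0;\F)\cong\F
\]
is injective. For $x_0$ far from $\Omega$, the sphere $\{x_0\}\times\partial B(x_0,1)$ lies in $X$ and generates the second group, hence also the first. On this sphere $G=G_0$. Therefore $G_*=(G_0)_*$ on $H_{n-1}(X;\F)$. Applied to product cycles, this says that
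\begin{equation}\label{eq:lk}
\lk(\phi_*\alpha,\phi_*\beta)=\lk(\alpha,\beta)
\end{equation}
whenever the supports of $\alpha$ and $\beta$ have disjoint images under $\phi$.

\noindent\emph{Step 3: Homology.} Let $V$ be an open ball, $U:=\phi^{-1}(V)$, and let $\alpha$ be a cycle in $U$ of dimension $1\le k\le n-1$. Choose a closed ball $V'\subset V$ containing its image, and a compact polyhedron $P$ with $\phi^{-1}(V')\subset P\subset U$. A cycle $\beta$ in $\R^n\setminus P$ is mapped into the complement of $V'$, while $\phi_*\alpha$ bounds in $V'$. By \eqref{eq:lk}, $\lk(\alpha,\beta)=0$. Hence $\alpha$ bounds in $P$.

As $U$ is a connected open subset of $\R^n$, all its reduced homology groups thus vanish over every field, and consequently over $\Z$. In particular, the preimage of every open ball has a perfect fundamental group.

\noindent\emph{Step 4: Loops near thin fibres.} We want to show that $\pi_1(U)$ is trivial. For $n=2$ this group is free and perfect, so let $n\ge3$. Call an open ball $B\subset V$ \emph{good} if every loop in $\phi^{-1}(B)$ contracts in $U$, and let $V_0$ be the union of the good balls. We claim that
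\begin{equation}\label{eq:thin}
y\in V,\quad\Ha^2(\phi^{-1}(y))=0\quad\Longrightarrow\quad y\in V_0 .
\end{equation}
By general position there are arbitrarily fine cubical grids whose $(n-2)$-skeleton misses $\phi^{-1}(y)$. The complement of this skeleton deformation retracts onto the dual graph of the grid, each point staying in a closed grid cube. Choose first a fine grid and then a small ball $B$ around $y$. The inclusion $\phi^{-1}(B)\to U$ is then homotopic to a map which factors through a graph in $U$. Every homomorphism from a perfect group to a free group is trivial, so $B$ is good. This proves \eqref{eq:thin}.

Let $\Pi$ be an orthogonal projection of rank $n-2$. The coarea formula holds for continuous maps in $W^{1,p}_{\rm loc}(\R^n;\R^k)$ with $k<p$, $k\le n$ \cite{MSZ}. Applied to $\Pi\circ\phi$ and the null set $\Sigma_\phi$, it gives
\[
\Ha^2\big(\Sigma_\phi\cap(\Pi\circ\phi)^{-1}(z)\big)=0\qquad\text{for a.e.\ }z .
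\]
By \eqref{eq:thin}, $\Pi(V\setminus V_0)$ is therefore $\Ha^{n-2}$-null. So almost every small translate of a compact polyhedron in $V$ of dimension at most two lies in $V_0$. It follows that the open set $V_0$ is connected and simply connected.

\noindent\emph{Step 5: The fundamental group.} Cover $V_0$ by good balls $B_i$. The universal covering of $U$ has a section $\varsigma_i$ over each $\phi^{-1}(B_i)$. If $B_i\cap B_j\ne\emptyset$, its preimage is connected by Lemma \ref{lem:inv}, and on it $\varsigma_i=g_{ij}\varsigma_j$ for a single deck transformation $g_{ij}$. Since $\phi$ is onto, $(g_{ij})$ is a cocycle for the cover $(B_i)$. It defines a principal covering of $V_0$, which is trivial by Step 4. Thus $g_{ij}=g_i^{-1}g_j$ for suitable $g_i$, and the sections $g_i\varsigma_i$ glue to a section over $\phi^{-1}(V_0)$. Every loop in $\phi^{-1}(V_0)$ therefore contracts in $U$.

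By \eqref{eq:thin}, $U\setminus\phi^{-1}(V_0)\subset\Sigma_\phi$. By Step 1 and general position, every loop in $U$ is homotopic to one which avoids this set. So $U$ is simply connected. Together with Step 3, the theorems of Hurewicz and Whitehead show that $U$ is contractible. The sets $\phi^{-1}(B(y,r))$ form a neighbourhood basis of $\phi^{-1}(y)$. Hence $\phi$ is cell-like, and thus approximable.
\end{proof}

\section{Energy functional}\label{sec:energy}
We now recall the energy of \cite{IRS}, in a form which needs no regularity of the shapes.

\subsection{Normals and curvatures of nonsmooth shapes}
Let $\M_1,\M_2\subset\Omega$ be nonempty compact sets. We put $\sd_i:=\pm\dist(\cdot,\M_i)$, with an arbitrary sign on each component of $\R^n\setminus\M_i$. This covers signed distances to closed hypersurfaces, as well as unsigned distances to point clouds or surfaces with boundary.

Away from $\M_i$ the distance is locally semiconcave. By Alexandrov's theorem, the unit normal $\n_i:=\nabla\sd_i$ and the pointwise Hessian $\mathcal S_i:=\D^2\sd_i$ exist a.e.\ in $\R^n\setminus\M_i$. We fix arbitrary Borel versions of both on all of $\R^n$, with $|\n_i|=1$, and set
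\[
\Pj_i:=\Id-\n_i\otimes\n_i,\qquad\Se_i:=\Pj_i\mathcal S_i\Pj_i+\n_i\otimes\n_i,\qquad C_i:=\Cl(\Se_i).
\]
Here the curvature classification $\Cl$ is any Borel map from $\R^{n\times n}$ to the symmetric positive definite matrices. The computations in \cite{IRS} use the \emph{truncated classification}, which replaces each eigenvalue $\lambda$ of a symmetric matrix by $\max\{|\lambda|,\tau\}$ for a fixed $\tau>0$.

\subsection{Total energy}
Let $W:\R^{n\times n}\to[0,\infty)$ be polyconvex and $\delta>0$. Let $\eta_\sigma$ be continuous, positive on $(-\sigma,\sigma)$ and zero elsewhere. Evaluating quantities with index $1$ at $x$ and those with index $2$ at $\phi(x)$, we write
\[
\Dtg\phi:=\Pj_2\,\D\phi\,\Pj_1,\qquad\Lambda_\phi:=\Pj_2C_2^{1/2}\,\Dtg\phi\;C_1^{-1/2}\Pj_1+\n_2\otimes\n_1 .
\]
For $\phi\in\A$ the mismatch, membrane and bending energies are
\begin{align*}
E_{\rm match}[\phi]&=\frac1\nu\int_\Omega\eta_\sigma(\sd_1)\,|\sd_2\circ\phi-\sd_1|^2\dd x,\\
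E_{\rm mem}[\phi]&=\delta\int_\Omega\eta_\sigma(\sd_1)\,W(\Dtg\phi+\n_2\otimes\n_1)\dd x,\\
E_{\rm bend}[\phi]&=\delta^3\int_\Omega\eta_\sigma(\sd_1)\,W(\Lambda_\phi)\dd x .
\end{align*}
The total energy is $E_\nu:=E_{\rm match}+E_{\rm mem}+E_{\rm bend}+\Evol$ on $\A$, and $+\infty$ on the rest of $W^{1,p}_0(\Omega;\R^n)+\id$. Since preimages of null sets are null, $E_\nu$ does not depend on the chosen Borel versions when $|\M_1|=|\M_2|=0$.

\begin{remark}[Finite energy]\label{rem:finite}
Whether $E_\nu\not\equiv+\infty$ does not depend on $\nu$. If the values of $\Cl$ and their inverses are bounded, the identity has finite energy for all shapes.

Next, let $\Omega$ be convex and contain the band $\{|\sd_1|\le\sigma\}$. Then it suffices that $C_1^{-1}$ is bounded on the band and $C_2$ is bounded on some ball $B(x_0,r)\subset\Omega$. Indeed, take a smooth vector field with compact support in $\Omega$ which equals $x_0-x$ on the convex hull of $x_0$ and the band. Its flow moves the band into the ball in finite time, and for the resulting diffeomorphism all integrands are bounded. This applies to the shapes, widths and classifications of \cite[Theorem 4.2]{IRS}. With the truncated classification it applies to every $\M_1$, provided $\sd_2$ is $C^2$ on some ball in $\Omega$, as it is for polyhedra and finite sets.
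\end{remark}

\section{Existence of optimal matching deformations}\label{sec:ex}
We begin with a compactness lemma. Its last assertion, which should be compared with \cite[Lemma 3.4]{BH}, makes it unnecessary to confine the deformed band.

\begin{lemma}\label{lem:comp}
Let $\phi^k\in\A$ and $\sup_k\Evol[\phi^k]<\infty$. Along a subsequence, $\phi^k$ converges uniformly to some $\phi\in\A$, with
\[
\mn(\D\phi^k)\rightharpoonup\mn(\D\phi)\text{ in }L^1(\Omega),\qquad\Evol[\phi]\le\liminf_{k\to\infty}\Evol[\phi^k].
\]
Moreover, $b\circ\phi^k\to b\circ\phi$ in measure on $\Omega$ for every Borel function $b:\R^n\to\R$.
\end{lemma}
\begin{proof}
By Poincar\'e's inequality and \eqref{eq:mod}, a subsequence converges weakly in $W^{1,p}$ and uniformly to some $\phi\in W^{1,p}_0+\id$. Minors of order less than $p$ converge weakly in $L^1(\Omega)$ \cite[Theorem 8.20]{Dac}. For $p=n$ we also use M\"uller's theorem \cite{Mul} that nonnegative Jacobian determinants of a weakly convergent sequence in $W^{1,n}$ converge weakly in $L^1_{\rm loc}$, applied on a ball containing $\overline\Omega$. The integrand of \eqref{eq:Evol}, extended by $+\infty$ for nonpositive determinants, is a convex and lower semicontinuous function of the minors. This gives the inequality for $\Evol$, and hence $\phi\in\A$.

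For a Borel set $E\subset\overline\Omega$, H\"older's inequality and \eqref{eq:cov} give
\begin{equation}\label{eq:nonconc}
|(\phi^k)^{-1}(E)|\le|E|^{\frac s{1+s}}\Big(\int_\Omega(\det\D\phi^k)^{-s}\dd x\Big)^{\frac1{1+s}}\le C|E|^{\frac s{1+s}},
\end{equation}
and likewise for $\phi$. Given $\epsilon>0$, Lusin's theorem provides a compact $L\subset\overline\Omega$ with $|\overline\Omega\setminus L|<\epsilon$ on which $b$ is uniformly continuous. By \eqref{eq:nonconc}, both $\phi^k(x)$ and $\phi(x)$ belong to $L$ for all $x\in\Omega$ outside a set of measure at most $C\epsilon^{s/(1+s)}$. The last assertion now follows from uniform convergence.
\end{proof}

With these preparations we can prove the main result.

\begin{theorem}[Existence and invertibility of minimizing deformations]\label{thm:main}
Let $n\ge2$, $p\ge n$, $q\ge1$ and $s>0$. Let $\M_1,\M_2\subset\Omega$ be nonempty compact sets, let $\Cl$ be Borel, and let $\sigma,\nu>0$ be arbitrary. If $E_\nu\not\equiv+\infty$, then $E_\nu$ attains its minimum on $W^{1,p}_0(\Omega;\R^n)+\id$. Every minimizer $\phi$ has the following properties, where $\bar q=\max\{q,p/(n-1)\}$.
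\begin{enumerate}[(a)]
\item It maps $\overline\Omega$ continuously onto itself, has connected fibres, and is injective outside a null set. Its a.e.\ defined inverse lies in $W^{1,\theta}(\Omega;\R^n)$, with $\theta=\bar q(1+s)/(\bar q+s)$.
\item If $n/p+1/s\le1$, then $\Ha^{n-1}(\Sigma_\phi)=0$ and $\phi$ is a locally uniform limit of homeomorphisms of $\R^n$.
\item If $n/\bar q+(n-1)/s\le1$, then $\phi$ is a homeomorphism of $\overline\Omega$ onto itself.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: Compactness.} All terms of $E_\nu$ are nonnegative, so Lemma \ref{lem:comp} applies to a minimizing sequence $\phi^k$. We pass to the subsequence found there, with limit $\phi\in\A$. The volume energy is lower semicontinuous along it, and $E_{\rm match}[\phi^k]\to E_{\rm match}[\phi]$ since $\sd_2$ is continuous.

\noindent\emph{Step 2: Lower semicontinuity of the shell energies.} Write $W(A)=w(\mn(A))$ with $w$ convex and finite \cite[Theorem 5.6]{Dac}. Replacing $w$ by its positive part, we may assume $w\ge0$. Up to a constant factor, each of $E_{\rm mem}[\phi^k]$ and $E_{\rm bend}[\phi^k]$ has the form
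\[
\int_\Omega\eta_\sigma(\sd_1)\,W\big(B_1^k\,\D\phi^k\,B_2^k+B_3^k\big)\dd x ,
\]
where the entries of the matrices $B_i^k$ are products of fixed Borel functions of $x$ and of $\phi^k(x)$. By Lemma \ref{lem:comp}, these matrices converge in measure to the corresponding ones for $\phi$.

By multilinearity and the Cauchy--Binet formula, each minor of $B_1AB_2+B_3$ is an affine function of $\mn(A)$, with coefficients polynomial in $B_1,B_2,B_3$. The integrand is therefore $F(u^k,\mn(\D\phi^k))$, where $u^k=(\eta_\sigma(\sd_1),B_1^k,B_2^k,B_3^k)$ and $F$ is continuous, nonnegative and convex in its second argument. For such $F$, Ioffe's theorem \cite{Iof} states that $\int_\Omega F(u,v)\dd x$ is sequentially lower semicontinuous under convergence of $u$ in measure and weak convergence of $v$ in $L^1$. Hence $E_\nu[\phi]\le\liminf_kE_\nu[\phi^k]$, and $\phi$ is a minimizer.

\noindent\emph{Step 3: Invertibility.} Every minimizer belongs to $\A$. Assertions (a) and (c) follow from Lemma \ref{lem:inv} and the discussion preceding it. Assertion (b) follows from Lemma \ref{lem:double} and Proposition \ref{prop:cell}.
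\end{proof}

\begin{remark}
Condition \eqref{eq:old} implies \eqref{eq:H} with strict inequality, and $\theta$ is at least the exponent obtained in \cite{IRS}. For the choice $p=q=n+1$ proposed there, \eqref{eq:old} requires $s>n^2-1$. Here (c) holds for $s\ge n^2-1$, (b) for $s\ge n+1$, and existence for all $s>0$.
\end{remark}

\begin{remark}
The proof in \cite{IRS} uses a deformation of finite energy with $E_{\rm match}=0$. Under \eqref{eq:old} this is a homeomorphism of $\R^n$ carrying $\M_1$ onto $\M_2$. Diffeomorphic hypersurfaces need not admit one, as a knotted and an unknotted torus show. Theorem \ref{thm:main} covers such pairs too.
\end{remark}

\subsection{Collapse and lack of injectivity}
The next result shows that, for $n\ge3$, a homeomorphic minimizer exists for all data in Theorem \ref{thm:main} if and only if \eqref{eq:H} holds.

\begin{proposition}\label{prop:H}
Let $n\ge3$, assume that \eqref{eq:H} fails, and let $|A|-C\le W(A)\le C(1+|A|^p)$. There are a ball $\Omega$, shapes consisting of round spheres, a width $\sigma$ and a continuous $\Cl$ such that, for every $\nu>0$, $E_\nu\not\equiv+\infty$ and no minimizer is injective.
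\end{proposition}
\begin{proof}
\emph{Step 1: Collapsing a segment.} Let $\Omega=B(0,3)$, and let $K$ be the segment with endpoints $\pm e_n$. Denote by $\pi(x)$ the point of $K$ nearest to $x$, and put $r=|x-\pi(x)|$. Since \eqref{eq:H} fails, there is $0<u<1/\bar q$ with $s(1-nu)<n-1$. Define
\[
\phi_0(x):=r^{1-u}\Big(\pi(x)+\frac{x-\pi(x)}r\Big)\qquad\text{for }0<r\le1,
\]
with $\phi_0=0$ on $K$ and $\phi_0=\id$ for $r\ge1$. This map is continuous, and locally Lipschitz off $K$. For $0<r<1$ we have $|\D\phi_0|\le Cr^{-u}$. There, its determinant equals $(1-u)r^{1-nu}$ if $|x_n|<1$, and is at least $(1-u)r^{-nu}$ if $|x_n|>1$. The function $r^{-\kappa}$ is integrable for $\kappa<n-1$, and $pu$, $q(n-1)u$ and $s(1-nu)$ are all less than $n-1$. Thus $\phi_0\in\A$.

\noindent\emph{Step 2: The data.} Put $t(x):=\dist(x,\{\pm e_n\})$, and take
\[
\sd_1=\tfrac12-t,\qquad\sd_2=|\cdot|-\tfrac12,\qquad\sigma=10 .
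\]
With $\kappa(B):=(\tr B-1)/(n-1)$ we have $\kappa(\Se_1(x))=-1/t(x)$ and $\kappa(\Se_2(y))=1/|y|$ a.e. Let $\mu:=2/(1-u)$ and
\[
\Cl(B):=\exp\big(-2\kappa_-(B)-2\kappa_+(B)^\mu\big)\Id,
\]
where $\kappa_\pm\ge0$ are the positive and negative parts of $\kappa$. Then
\begin{equation}\label{eq:Lam}
\Lambda_\phi=\exp\big(1/t-|\phi|^{-\mu}\big)\,\Dtg\phi+\n_2\otimes\n_1 .
\end{equation}
We have $t\ge r$ and $|\phi_0|^{-\mu}\ge C^{-1}r^{-2}$. So $\Lambda_{\phi_0}$ is bounded, and $E_\nu[\phi_0]<\infty$.

\noindent\emph{Step 3: Finite energy forces a collapse.} Let $E_\nu[\phi]<\infty$, and suppose that $\phi(e_n)\ne0$. By \eqref{eq:Lam}, $e^{1/t}|\Dtg\phi|$ is integrable near $e_n$. The matrix $\D\phi-\Dtg\phi$ has rank at most $2<n$. Its determinant vanishes, and so $J\le C|\D\phi|^{n-1}|\Dtg\phi|$. Consequently
\[
e^{1/t}\le C\,J^{-1}\,|\D\phi|^{n-1}\,\big(e^{1/t}|\Dtg\phi|\big).
\]
By H\"older's inequality, a small positive power of the right hand side is integrable near $e_n$. No positive power of the left hand side is. Hence $\phi(e_n)=0$, and in the same way $\phi(-e_n)=0$.
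\end{proof}

\subsection{Unlinking and lack of approximability}
We turn to the optimality of \eqref{eq:L}, for which no special classification is needed. A map which destroys a linking number is composed with one that expands all directions near a circle or a two-dimensional torus. The latter is a snowflake construction. For related quasiconformal maps which are singular along a line, see \cite{RV}.

\begin{lemma}\label{lem:snow}
Let $1\le m\le n-m$ and $0<\epsilon<u<\frac12$. Denote points of $\T^m\times\R^{n-m}$ by $(t,\xi)$. There are orientation-preserving diffeomorphisms $h_j$ of this space, equal to the identity for $|\xi|_\infty\ge1$, which converge uniformly to a map $h$. Near each point with $\xi\ne0$ they coincide with $h$ for large $j$, and
\[
|\D h_j|\le C|\xi|^{-u-\epsilon},\qquad\det\D h\ge C^{-1}|\xi|^{-n(u-\epsilon)}\qquad\text{for }0<|\xi|_\infty\le1,
\]
with $C$ independent of $j$. The map $h$ can be taken uniformly as close to the identity as we wish.
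\end{lemma}
\begin{proof}
Let $N$ be a large integer and $k=\lceil N^u\rceil$. In $\T\times(-1,1)$, join the $2k$ segments $\{i/(2k)\}\times[-\frac14,\frac14]$ alternately at the top and at the bottom by copies of one fixed smooth U-turn, scaled by $1/k$. This gives a smooth closed curve $\gamma$ isotopic to $\T\times\{0\}$. We parametrize it over $\T$, in the direction of $\T\times\{0\}$, with constant speed $\lambda=k+O(1)$. Its curvature is at most $Ck$, and it has a tubular neighbourhood of width $1/(Ck)$. Since $u<\frac12$, we have $k\lambda/N\to0$. For large $N$, the map
\[
(t,\xi)\mapsto\gamma(t)+\xi\,\gamma'(t)^\perp,\qquad|\xi|\le1/N,
\]
is thus an orientation-preserving embedding with singular values in $[\lambda/2,2\lambda]$. By uniqueness of tubular neighbourhoods it is isotopic to the inclusion.

Put $T_j:=\{|\xi|_\infty\le N^{-j}\}\subset\T^m\times\R^{n-m}$. Apply the above embedding to each pair $(t_i,\xi_i)$, $i\le m$, and multiply the remaining $\xi_i$ by $\lambda$. This embeds $T_1$ in the interior of $T_0$, isotopically to the inclusion. By the isotopy extension theorem \cite[Chapter 8]{Hir}, the embedding extends to the final map $w$ of an isotopy compactly supported in the interior of $T_0$. We fix $N$ so large that on $T_1$ the singular values of $\D w$ lie in $[N^{u-\epsilon},N^{u+\epsilon}]$.

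Lifting the isotopy, we regard $w$ as a map of $\R^n$ for which $w-\id$ is bounded and $\Z^m$-periodic. Set
\[
w_j(x):=N^{-j}w(N^jx),\qquad h_j:=w_0\circ\dots\circ w_j,\qquad h_{-1}:=\id .
\]
Each $w_j$ preserves $T_j$ and is the identity elsewhere. By the chain rule, the singular values of $\D h_{j-1}$ on $T_j$ lie in $[N^{j(u-\epsilon)},N^{j(u+\epsilon)}]$. As the lift of $T_j$ is convex,
\[
\|h_j-h_{j-1}\|_{L^\infty}\le CN^{j(u+\epsilon-1)},
\]
which is summable. On $T_i\setminus T_{i+1}$ we have $h_j=h_{i-1}\circ w_i$ for all $j\ge i$, and $\D w_i$ and its inverse are bounded independently of $i$. The asserted estimates follow. To bring $h$ close to the identity, start the composition at a large index instead of $0$. This only affects $C$.
\end{proof}

\begin{lemma}\label{lem:unlink}
Let $n\ge3$, $q\le p/(n-1)$ and $n/p+1/s>1$. Then some $\phi_0\in\A$ is not approximable and is a smooth local diffeomorphism on a dense open subset of $\Omega$.
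\end{lemma}
\begin{proof}
Write $n=2c+m$ with an integer $c\ge1$ and $m\in\{1,2\}$.

\noindent\emph{Step 1: Collapsing a wedge of spheres.} For a norm $\|\cdot\|$ on $\R^k$, the formula
\[
a\mapsto\Big(\sin(\pi\|a\|)\frac a{|a|},\ \cos(\pi\|a\|)\Big)
\]
defines a locally bi-Lipschitz homeomorphism from the open unit ball onto $\Sph^k\setminus\{o\}$, where $o$ is the south pole. Its Jacobian determinant is comparable in modulus to $(1-\|a\|)^{k-1}$. Denote this map by $e$ for the Euclidean norm on $\R^c$, and by $\hat e$ for the norm $\max\{|a|,|a'|\}$ on $\R^c\times\R^c$. Define $g:\Sph^c\times\Sph^c\to\Sph^{2c}$ by
\[
g(e(a),e(a')):=\hat e(a,a'),
\]
and by $g(z,z'):=o$ if $z=o$ or $z'=o$.

Let $\varrho:=1-\max\{|a|,|a'|\}$. This is a Lipschitz function of $(z,z')=(e(a),e(a'))$, and $\pi\varrho$ is the geodesic distance of $g$ from $o$. The derivative of $(a,a')$ with respect to $(z,z')$ is at most $C/\varrho$, which is compensated in $g$ by the factor $\sin\pi\varrho$. So $g$ is Lipschitz, and
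\[
|\det\D g|\ge C^{-1}\varrho^{2c-1}(1-|a|)^{1-c}(1-|a'|)^{1-c}\ge C^{-1}\varrho^c .
\]

\noindent\emph{Step 2: A Lipschitz map of Bing type.} Define $f:\Sph^{2c+1}\to\Sph^{2c+1}$ by
\[
f(z\cos t,\,z'\sin t):=\big(g(z,z')\sin2t,\ \cos2t\big),\qquad0\le t\le\tfrac\pi2 .
\]
Since $\sin2t\le2\min\{\sin t,\cos t\}$, this map is Lipschitz. Let $\Gamma$ be the great circle through the poles and $(o,0)$. Then
\begin{equation}\label{eq:Jf}
|\det\D f|=\frac{2(\sin2t)^{2c}}{(\sin t\cos t)^c}\,|\det\D g|\ge C^{-1}\dist(f,\Gamma)^c .
\end{equation}
The connected open set $\{0<t<\pi/2,\ z\ne o,\ z'\ne o\}$ has full measure. On it $f$ is a locally bi-Lipschitz homeomorphism onto the complement of one half of $\Gamma$, and the remaining points are mapped into that half. In particular $\det\D f$ has constant sign a.e. Off a closed null set, $f$ is a smooth local diffeomorphism. The $c$-spheres $\alpha=\{t=0\}$ and $\beta=\{t=\pi/2\}$ have linking number $\pm1$, and they are mapped to two different points.

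\noindent\emph{Step 3: Transfer to $\Omega$.} Choose a point $x_\infty$ near which $f$ is a diffeomorphism, with $f(x_\infty)\notin\Gamma$. By the disc theorem \cite[Chapter 8]{Hir}, we can compose $f$ with a diffeomorphism of the target so that it becomes the identity near $x_\infty$. We replace $\Gamma$ by its image and project stereographically from $x_\infty$. Now $f$ is a Lipschitz map of $\R^{2c+1}$ with positive determinant a.e. It preserves a large open ball $B$ containing $\Gamma$, $\alpha$ and $\beta$, and it is the identity outside a compact subset of $B$.

If $m=2$, we embed $B\times\T$ in $\R^n$ as a solid of revolution. We then replace $f,\Gamma,\alpha,\beta$ by $f\times\id$, $\Gamma\times\T$, $\alpha\times\{0\}$, $\beta\times\T$, and extend $f$ by the identity.

After scaling and translating, in both cases $f$ is the identity outside a compact subset of $\Omega$, and $\Gamma\subset\Omega$ is a smooth $m$-torus with trivial normal bundle. The lower bound in \eqref{eq:Jf} persists on $\Omega$. Also $\lk(\alpha,\beta)=\pm1$, and $f(\alpha)$ is a point outside $f(\beta)$. Put $\rho:=\dist(f,\Gamma)$. Since $f$ is injective off a null set and $\Gamma$ has codimension $2c$,
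\begin{equation}\label{eq:rho}
\int_\Omega\rho^{-\kappa}\dd x\le C\int_\Omega\dist(y,\Gamma)^{-\kappa-c}\dd y<\infty\qquad\text{for }\kappa<c .
\end{equation}

\noindent\emph{Step 4: Expansion near $\Gamma$.} We have $c/p<\frac12$ and $1-n/p<1/s$. So we can choose $u$ slightly below $c/p$, and then a small $\epsilon$, such that
\[
p(u+\epsilon)<c,\qquad s\big(c-n(u-\epsilon)\big)<c .
\]
Transplant the maps of Lemma \ref{lem:snow} to a tubular neighbourhood of $\Gamma$ in $\Omega$, and let $\phi_0:=h\circ f$. On $\Omega$ we have a.e.
\[
|\D(h_j\circ f)|\le C\rho^{-u-\epsilon},\qquad\det\D\phi_0\ge C^{-1}\rho^{\,c-n(u-\epsilon)} .
\]
By \eqref{eq:rho}, the Lipschitz maps $h_j\circ f$ are bounded in $W^{1,p}(\Omega;\R^n)$, so $\phi_0\in W^{1,p}_0+\id$. Likewise $(\det\D\phi_0)^{-s}$ is integrable. As $(n-1)q\le p$, we get $\phi_0\in\A$. Off a closed null set, $\phi_0$ is a smooth local diffeomorphism.

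If $h$ is close enough to the identity, the point $\phi_0(\alpha)$ lies outside $\phi_0(\beta)$. A homeomorphism close to $\phi_0$ would map $\alpha$ into a ball disjoint from the image of $\beta$. This is impossible, because homeomorphisms preserve linking numbers up to sign.
\end{proof}

It remains to choose shapes which force this behaviour on minimizers.

\begin{proposition}\label{prop:L}
Let $n\ge3$, $q\le p/(n-1)$ and $n/p+1/s>1$. Let $W(\Id)=0$ and let $\Cl$ be the truncated classification. In every $\Omega$ there are diffeomorphic shapes, each a finite union of disjoint round spheres, and a width $\sigma$ such that $E_\nu\not\equiv+\infty$ and, for all sufficiently small $\nu$, no minimizer of $E_\nu$ is approximable.
\end{proposition}
\begin{proof}
\emph{Step 1: Landmarks.} Take $\phi_0$ from Lemma \ref{lem:unlink}. The set
\[
\mathcal K:=\{\phi\in\A\,|\,\phi\text{ is approximable and }\Evol[\phi]\le\Evol[\phi_0]+1\}
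\]
is compact in the uniform topology by Lemma \ref{lem:comp}, and it does not contain $\phi_0$. Hence there are finitely many points $x_i\in\Omega$, near which $\phi_0$ is a diffeomorphism, such that no element of $\mathcal K$ agrees with $\phi_0$ at all of them. The points $y_i:=\phi_0(x_i)$ lie in $\Omega$. They are distinct, because fibres are connected.

We modify $\phi_0$ in balls of a small radius $\epsilon$ around the $x_i$. First we interpolate, with a cutoff function, to its affine approximation at $x_i$. Then, where the map has become affine, we precompose with a rescaled copy of a fixed compactly supported diffeomorphism which equals $\D\phi_0(x_i)^{-1}$ near the origin. The integrand of $\Evol$ in these balls stays bounded as $\epsilon\to0$. We obtain $\phi_1\in\A$ and $R>0$ such that
\[
\Evol[\phi_1]\le\Evol[\phi_0]+1,\qquad\phi_1(x)=x-x_i+y_i\ \text{ on }B(x_i,R).
\]
We take $R$ so small that the balls $B(x_i,R)$ are disjoint subsets of $\Omega$, and likewise the balls $B(y_i,R)$.

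\noindent\emph{Step 2: The shapes.} Let $\sigma:=R/4$ and choose distinct radii $r_i\in(0,\sigma)$. Let $\M_1$ and $\M_2$ be the unions of the boundaries of $B_i:=B(x_i,r_i)$ and of $B_i':=B(y_i,r_i)$, respectively, with the distances negative inside. On the band, $\phi_1$ matches the distance functions exactly, and both arguments of $W$ equal $\Id$ a.e. Thus $E_\nu[\phi_1]=\Evol[\phi_1]$ for all $\nu$.

\noindent\emph{Step 3: The limit $\nu\to0$.} Suppose that $\phi^k$ are approximable minimizers of $E_{\nu_k}$ with $\nu_k\to0$. By comparison with $\phi_1$, they lie in $\mathcal K$ and have bounded mismatch energy. A subsequence converges uniformly to some $\phi\in\mathcal K$ with $\sd_2\circ\phi=\sd_1$ on every $\overline{B_i}$. Hence $\phi$ maps $B_i$ into a single ball $B'_j$, and $\partial B_i$ into $\partial B_j'$. The degree $\deg(\phi,B_i,\cdot)$ is constant on $B_j'$. It is positive because $|\phi(B_i)|>0$, so $\phi(B_i)=B_j'$. It follows that
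\[
-r_j=\min_{B_j'}\sd_2=\min_{B_i}\sd_1=-r_i .
\]
Therefore $j=i$ and $\phi(x_i)=y_i$ for all $i$, contrary to the choice of the $x_i$.
\end{proof}

\begin{remark}
Two questions are left open. For $q>p/(n-1)$, condition \eqref{eq:L} is sufficient for approximability, but we do not claim that it is necessary. Secondly, Proposition \ref{prop:H} uses a wide band and a classification which degenerates for large curvatures. It does not decide whether minimizers for narrow bands around smooth hypersurfaces are injective when \eqref{eq:L} holds and \eqref{eq:H} fails.
\end{remark}

\end{document}
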